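\documentclass[DIV12,11pt]{scrartcl}

\usepackage{amsthm,amssymb,amsmath}

\setkomafont{title}{\normalfont \LARGE \bfseries}
\setkomafont{section}{\normalfont \Large \bfseries \boldmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Rank Aggregation: MCx One Winner at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov chain heuristics MC1, MC2, MC3 and MC4 aggregate rankings of $n$ elements by sorting the elements by stationary probability. Freund and Williamson showed that none of them has a sublinear approximation guarantee. We ask what happens if a chain is trusted only for its winner: we output an element of largest stationary probability, delete it, and solve again. The four chains then behave in four different ways. The approximation ratios of MC1, MC2 and MC3 become $\Theta(\sqrt n)$, $\Theta(\log n)$ and $\Theta(n)$, while MC4 becomes a $5$-approximation algorithm. The factor $5$ holds for every restart probability and is tight for every positive one. Finally, we prove that if the transitions of MC4 are weighted by the majority margins, the ratio drops to exactly $2$.
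\end{abstract}

\section{Introduction}

In the \emph{rank aggregation problem} we are given $m$ rankings of the same $n$ elements. We look for a ranking whose average Kendall distance to them is as small as possible, where the Kendall distance counts the pairs that two rankings order differently. Dwork, Kumar, Naor, and Sivakumar \cite{Dwork} proposed four heuristics for this problem, known as MC1, MC2, MC3 and MC4. Each of them sets up a Markov chain that tends to move toward better elements, and sorts the elements by their stationary probabilities. MC4 in particular does very well in experiments \cite{Dwork,SvZ}.

Several other simple algorithms have constant guarantees. Coppersmith, Fleischer, and Rudra \cite{CFR} prove a factor of $5$ for sorting by Borda score, and Fagin, Kumar, Mahdian, Sivakumar, and Vee \cite{FKMSV} prove a factor of $4$ for sorting by Copeland score (see also \cite{FW}). A factor of $2$ is achieved by footrule aggregation \cite{Dwork}, by the pivoting algorithm of Ailon, Charikar, and Newman \cite{ACN}, and by its deterministic version due to van Zuylen and Williamson \cite{vZW}. Smaller factors can be obtained by combining algorithms or by linear programming \cite{ACN,vZW}, and Kenyon-Mathieu and Schudy \cite{KS} give an approximation scheme. The Markov chain methods stand apart. Freund and Williamson \cite{FW} show that the ratios of MC1, MC2 and MC3 are unbounded already for $n=3$, and that the ratio of MC4 is $\Omega(n)$. They obtain a constant factor for MC4 when it restarts with probability above $1-\frac1{2n+1}$, in which case it just sorts by Copeland score.

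The bad examples in \cite{FW} have a feature in common: the expensive mistakes are made below the first position, among elements that the chain rarely visits. This suggests a question. \emph{Do the chains become good approximation algorithms if we use them only to choose a winner?} That is, we put an element of largest stationary probability first, delete it from all input rankings, and repeat with the chain of the smaller instance. We call this algorithm Seq-MCx.

In this paper we answer the question for all four chains. We also answer it for MC4$_\delta$, the version of MC4 with restart probability $\delta$, and for a chain we call MCM, in which each transition of MC4 is weighted by the margin of the corresponding majority. The worst-case ratios are as follows.

\begin{center}
\begin{tabular}{lccl}
\hline
Chain & Sorting once \cite{FW} & One winner at a time & \\
\hline
MC1 & unbounded & $\Theta(\sqrt n)$ & Theorem \ref{thm:mc1}\\
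MC2 & unbounded & $\Theta(\log n)$ & Theorem \ref{thm:mc2}\\
MC3 & unbounded & $\Theta(n)$ & Corollary \ref{cor:mc3}\\
MC4 & $\Omega(n)$ & between $3$ and $5$ & Theorems \ref{thm:mc4} and \ref{thm:mc4lower}\\
MC4$_\delta$, any fixed $0<\delta<1$ & -- & exactly $5$ & Theorem \ref{thm:five}\\
MCM & -- & exactly $2$ & Theorem \ref{thm:two}\\
\hline
\end{tabular}
\end{center}

Thus a Markov chain method, with no restarts at all, matches the guarantee of the pivoting algorithm and improves on those known for Borda and Copeland scoring. The price is that we solve $n$ linear systems instead of one. We also explain why MC4 succeeds where MC3 fails. Within a class of chains whose transitions are a monotone function of the pairwise vote, the guarantee is constant if and only if the chain ignores all sufficiently small minorities. In addition, we show that the winners of MC4$_\delta$ are exactly the winners of a weighted Copeland election with weights between $1$ and $2$.

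Ranking by repeatedly removing a winner is an old idea. Cohen, Schapire, and Singer \cite{CSS} apply it to weighted degrees in order to maximize agreement, and Boehmer, Bredereck, and Peters \cite{BBP} study it for positional scoring rules. Kizilkaya, Aggarwal, and Micha \cite{KAM} use a recursive Copeland rule for a different objective, metric distortion. Dwork et al.\ themselves recurse, but on whole strongly connected components. Closest to our algorithms is a statistical model of Ragain and Ugander \cite{RU}, in which a ranking is generated by repeatedly sampling from a stationary distribution. The winners of MC4 form the \emph{Markov set} of the majority tournament \cite{Laslier}, and chains weighted by margins are familiar from the ranking of sports teams \cite{LM}. We are not aware of any earlier approximation guarantee for the sequential algorithms studied here.

Our proofs borrow two ideas. Charging each step to the minority weights of the pairs that it decides comes from van Zuylen and Williamson \cite{vZW}. The balance equation at a state of largest probability was used by Kim, Suksompong, and Vassilevska Williams \cite{KSV} to show that a member of the Markov set beats at least half of the other elements. We combine this equation with the balance across a cut that is chosen by means of the triangle inequality.

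Section \ref{sec:notation} defines the algorithms. Section \ref{sec:prelim} reduces their analysis to a single step and describes two families of examples. We treat MC1, MC2 and MC3 in Section \ref{sec:mc123}, and MC4 in Section \ref{sec:mc4}. Section \ref{sec:copeland} contains the connection to Copeland score and the tight bound for restarts, and Section \ref{sec:mcm} the $2$-approximation. Section \ref{sec:conc} lists what remains open.

\section{Setting and Notation}\label{sec:notation}

An instance consists of a set $V$ of $n$ elements and bijections $\pi_1,\ldots,\pi_m:V\to\{1,\ldots,n\}$, where position $1$ is the top. We write rankings as lists, best element first. Let $w_{ij}$ be the fraction of input rankings that put $i$ strictly above $j$, so that $w_{ii}=0$. Then
\begin{equation}\label{eq:tri}
w_{ij}+w_{ji}=1\quad(i\ne j),\qquad w_{ik}\le w_{ij}+w_{jk}\quad(i,j,k\in V).
\end{equation}
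The cost of a ranking $\sigma$ is $\sum_{\sigma(i)<\sigma(j)}w_{ji}$, which is its average Kendall distance to the input. We denote the least cost by $OPT$. The \emph{ratio} of an algorithm is the least $\alpha$ such that its cost is always at most $\alpha\cdot OPT$. When the ratio is given as a function of $n$, we mean instances with at most $n$ elements.

We write $i\succ j$ if $w_{ij}>\frac12$, and we orient tied pairs arbitrarily. Let $P_j=\{i:j\succ i\}$ and $D_j=\{i:i\succ j\}$. A \emph{Copeland winner} is an element $j$ minimizing $|D_j|$. For a vector $x$ and a set $A$ let $x(A)=\sum_{i\in A}x_i$. Finally, $t^+=\max\{t,0\}$ and $H_n=1+\frac12+\cdots+\frac1n$.

We specify a chain by its rates $\rho_{ij}$ of moving from $i$ to $j\neq i$. The transition probabilities are a common multiple of the rates, and the remaining probability is put on self-loops. With $L_i=\sum_jw_{ji}$, the chains of Dwork et al.\ are
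\begin{align*}
\text{MC1:}\quad&\rho_{ij}=\frac{w_{ji}}{1+L_i}, &
\text{MC2:}\quad&\rho_{ij}=\frac1m\sum_{k=1}^m\frac{\mathbf 1\{\pi_k(j)\le\pi_k(i)\}}{\pi_k(i)},\\
\text{MC3:}\quad&\rho_{ij}=w_{ji}, &
\text{MC4:}\quad&\rho_{ij}=\mathbf 1\{j\succ i\}.
\end{align*}
For $\delta\in[0,1)$, the chain MC4$_\delta$ \cite{SvZ,FW} moves from $i$ to $j\ne i$ with probability $1/n$ if $j\succ i$, and with probability $\delta/n$ otherwise. Its rates, and those of the margin chain, are
\[
\text{MC4$_\delta$:}\quad\rho_{ij}=\mathbf 1\{j\succ i\}+\gamma\ \text{ with }\gamma=\frac{\delta}{1-\delta},
\qquad\quad
\text{MCM:}\quad\rho_{ij}=(w_{ji}-w_{ij})^+.
\]
A nonzero vector $x\ge0$ is \emph{stationary} if for every $A\subseteq V$ the flow into $A$ equals the flow out of $A$:
\begin{equation}\label{eq:flow}
\sum_{i\notin A}\sum_{a\in A}x_i\rho_{ia}=\sum_{a\in A}\sum_{i\notin A}x_a\rho_{ai}.
\end{equation}
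We call $v$ a \emph{winner} if it is a largest coordinate of a stationary vector $x$. We always scale $x$ so that
\[
x_v=1,\qquad 0\le x_j\le1\quad(j\in V).
\]
In MC1, MC2, MC3 and MC4$_\delta$, any two states are joined by a transition in at least one direction, so there is one closed class and $x$ is unique. For other chains, our upper bounds hold for every choice of $x$, and $x$ is unique in our examples.

Given any of these rules for choosing a winner, the \emph{sequential} algorithm outputs a winner, deletes it from $V$ and from every $\pi_k$, and repeats until $V$ is empty. We indicate this by the prefix Seq. All of our bounds hold however ties between winners are broken.

\section{Preliminaries}\label{sec:prelim}

We first show that it is enough to bound the cost of one step. Whenever an element $v$ has been fixed, we write $q_j=w_{jv}$, so that $q_v=0$, and we set
\[
\eta_v=\sum_j\min\{q_j,1-q_j\},\qquad U_v=\sum_j(2q_j-1)^+.
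\]
Putting $v$ first costs $L_v=\sum_jq_j$ on the pairs that contain $v$, while every ranking pays at least $\eta_v$ on these pairs. From the definitions and \eqref{eq:tri} we have
\begin{equation}\label{eq:basic}
L_v=\eta_v+U_v,\qquad w_{ij}\ge q_i-q_j\quad(i,j\in V).
\end{equation}

\begin{lemma}\label{lem:local}
Suppose that in every instance with at most $n$ elements, every winner $v$ satisfies $L_v\le\alpha\eta_v$. Then the sequential algorithm has ratio at most $\alpha$ on such instances.
\end{lemma}
\begin{proof}
Deleting an element does not change the remaining weights, and each pair is counted in exactly one step. Summed over the steps, the terms $L_v$ give the cost of the output, and the terms $\eta_v$ give $\sum_{\{i,j\}}\min\{w_{ij},w_{ji}\}\le OPT$.
\end{proof}

All our upper bounds go through this lemma. They therefore also hold for each prefix of the output: after $k$ steps, the pairs decided so far cost at most $\alpha$ times what they cost in any ranking.

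\begin{lemma}\label{lem:tau}
Let $0<\tau\le\frac12$ and $A=\{j:q_j\ge1-\tau\}$. Then $L_v\le|A|+\eta_v/\tau$.
\end{lemma}
\begin{proof}
If $j\notin A$ then $1-q_j>\tau$, and so $q_j\le\min\{q_j,1-q_j\}/\tau$.
\end{proof}

Most of our lower bounds come from two families. The \emph{outlier instance} has an element $a$ and a list $B$ of $n-1$ further elements. Its input consists of $m-1$ copies of $(a,B)$ and one copy of $(B,a)$.

\begin{lemma}\label{lem:outlier}
If a sequential algorithm does not output $a$ as long as at least $(n-1)/2$ elements of $B$ remain, then its ratio is at least $(m-1)/2$.
\end{lemma}
\begin{proof}
The output costs at least $(1-\frac1m)\frac{n-1}2$, and $(a,B)$ costs $\frac{n-1}m$.
\end{proof}

The second family generalizes the example for MC4 in \cite{FW}. Let $r$ and $s$ be positive integers with $r$ odd, and let $p,\epsilon\in(0,\frac12)$ be rational with $p+\epsilon>\frac12$. The \emph{cyclic instance} has blocks $A$, $S$ and $B$ of sizes $r$, $s$ and $N$. Its rankings have the forms
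\[
(S,A,B),\quad(B,S,A),\quad(A,B,S)\qquad\text{in proportions}\qquad p,\quad\epsilon,\quad1-p-\epsilon.
\]
The blocks $S$ and $B$ are always listed in the same order. Within each of the three forms, the $r$ cyclic shifts of $A$ occur equally often. For $a\in A$, $b\in B$ and $u\in S$ we then have
\[
w_{ab}=1-\epsilon,\qquad w_{bu}=1-p,\qquad w_{ua}=p+\epsilon,
\]
so that $a\succ b\succ u\succ a$. The cyclic shift of $A$ is a symmetry of the instance, and each element of $A$ loses to exactly $(r-1)/2$ others in $A$.

\begin{lemma}\label{lem:cyclic}
Fix $r,s,p,\epsilon$ and $t_0$. Suppose that for every $N$, a sequential algorithm outputs an element of $B$ whenever all of $A\cup S$ and more than $t_0$ elements of $B$ remain. Then its ratio is at least
\[
\frac{(1-\epsilon)r+ps}{\epsilon r+ps}.
\]
If the hypothesis holds for all admissible $p$ and $\epsilon$, the ratio is at least $1+2r/s$.
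\end{lemma}
\begin{proof}
The output costs at least $(N-t_0)((1-\epsilon)r+ps)$, while $(A,B,S)$ costs at most $N(\epsilon r+ps)+(r+s)^2$. Let $N\to\infty$. For the last claim take $p=(1-\epsilon)/2$ and let $\epsilon\to0$.
\end{proof}

\section{MC1, MC2 and MC3}\label{sec:mc123}

In this section we determine the order of the ratio for each of the first three chains. In contrast to sorting once, all three ratios are bounded in terms of $n$ alone.

\begin{theorem}\label{thm:mc1}
The ratio of Seq-MC1 is $\Theta(\sqrt n)$.
\end{theorem}
\begin{proof}
Let $y$ be the probability vector with $y_j$ proportional to $x_j/(1+L_j)$. Stationarity says that $y_jL_j=\sum_iy_iw_{ji}$. Hence
\[
\ell_j:=\sum_iy_iw_{ij}=1-y_j(1+L_j),
\]
and the winners are the elements that minimize $\ell_j$. Since $\sum_jy_j\ell_j=\sum_{\{i,j\}}y_iy_j\le\frac12$, a winner $v$ has $\ell_v\le\frac12$.

For the upper bound let $n\ge2$, $\tau=1/(16\sqrt n)$ and $A=\{j:q_j\ge1-\tau\}$. We claim that $|A|\le L_v/2$. We may assume that $A\ne\emptyset$, so that $L_v\ge\frac12$. For $a\in A$ and every $i$, \eqref{eq:tri} gives $w_{ia}\le q_i+\tau$. Therefore $\ell_a\le\ell_v+\tau\le\frac34$ and $L_a\le L_v-q_a+\tau(n-1)\le L_v-1+\tau n$. It follows that
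\begin{equation}\label{eq:ya}
y_a=\frac{1-\ell_a}{1+L_a}\ge\frac1{4(L_v+\tau n)}.
\end{equation}
Now let $Y=y(A)$. As $v$ minimizes $\ell$,
\[
\ell_v\le\sum_{a\in A}\frac{y_a}{Y}\ell_a
\le\frac Y2+\sum_{i\notin A}y_i(q_i+\tau)
\le\frac Y2+\ell_v-(1-\tau)Y+\tau(1-Y)
=\ell_v+\tau-\frac Y2.
\]
Thus $Y\le2\tau$, and \eqref{eq:ya} yields
\[
|A|\le8\tau(L_v+\tau n)=\frac{L_v}{2\sqrt n}+\frac1{32}\le\frac{L_v}2.
\]
This proves the claim. Lemma \ref{lem:tau} now gives $L_v\le32\sqrt n\,\eta_v$, and Lemma \ref{lem:local} applies.

For the lower bound take the outlier instance with $n\geq 9$ and $m=\lfloor\sqrt{(n-1)/2}\rfloor$, and put $\epsilon=1/m$. Suppose that $a$ and $t\ge(n-1)/2$ elements of $B$ remain, and let $b$ be the first of the latter. The balance at $a$ reads $y_a\epsilon t=(1-\epsilon)(1-y_a)$. Since $\epsilon^2t\ge1$,
\[
\ell_b=(1-\epsilon)y_a=\frac{(1-\epsilon)^2}{\epsilon t}(1-y_a)<\epsilon(1-y_a)=\ell_a.
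\]
So $a$ is not a winner, and Lemma \ref{lem:outlier} finishes the proof.
\end{proof}

MC2 depends on the rankings themselves and not only on the weights. Let $\mathbb E$ denote the average over $k\in\{1,\ldots,m\}$. Then stationarity for MC2 can be written as
\begin{equation}\label{eq:g}
x_j=\mathbb E\,g_k(j),\qquad\text{where}\quad g_k(j)=\sum_{i:\,\pi_k(i)\ge\pi_k(j)}\frac{x_i}{\pi_k(i)}.
\end{equation}

\begin{theorem}\label{thm:mc2}
The ratio of Seq-MC2 is at most $2+H_n$, and it is $\Omega(\log n)$.
\end{theorem}
\begin{proof}
Let $v$ be a winner, let $A=\{j:q_j>\frac12\}$, and let $A_k$ be the set of elements above $v$ in $\pi_k$. Then $\mathbb E|A\triangle A_k|=\eta_v$. Exchanging the order of summation gives
\[
\sum_{j\in A_k}g_k(j)=\sum_ix_i\frac{\min\{\pi_k(i),|A_k|\}}{\pi_k(i)}=x(A_k)+|A_k|\,g_k(v).
\]
In other words, the function $h_k(j)=x_j+g_k(v)-g_k(j)$ sums to zero over $A_k$. By \eqref{eq:g} we have $\mathbb E\,h_k(j)=x_v=1$ for every $j$. Since $0\le g_k\le H_n$, we also have $|h_k|\le1+H_n$. Therefore
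\[
|A|=\mathbb E\Big[\sum_{j\in A}h_k(j)-\sum_{j\in A_k}h_k(j)\Big]\le(1+H_n)\eta_v.
\]
Hence $L_v\le|A|+\eta_v\le(2+H_n)\eta_v$, and Lemma \ref{lem:local} gives the upper bound.

For the lower bound, observe that if every input ranking puts $i$ above $j$, then \eqref{eq:g} gives $x_i\ge x_j+x_i/n$, so that $j$ is not a winner. Let $s$ be large, $K=s^2$ and $d=\lceil H_{s+1}\rceil-2$, so that $2\le d<H_{s+1}-1\le s$. Take blocks $C_1,\ldots,C_K$ of size $s$ and elements $b_1,\ldots,b_K$. For each of the $s$ cyclic shifts, applied to all blocks at once, the input contains
\[
d-1\text{ copies of }(C_1,\ldots,C_K,b_1,\ldots,b_K)\quad\text{and one copy of }(b_1,C_1,b_2,C_2,\ldots,b_K,C_K).
\]
We claim that the output has the second form. Suppose that exactly $b_t,C_t,\ldots,b_K,C_K$ remain. By the observation, every winner lies in $\{b_t\}\cup C_t$. By symmetry $x$ has a constant value $\xi$ on $C_t$, and the rankings of the second form alone show that $x_{b_t}\ge\xi(H_{s+1}-1)/d$. This forces $\xi<1$, so $b_t$ is the only winner. After $b_t$ is deleted, $C_t$ is on top of every ranking, and so its elements are output next. The claim follows by induction.

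The two forms disagree on $Q=sK(K+1)/2$ pairs, so the output costs at least $(1-1/d)Q$. The number of pairs inside the blocks is at most $Ks^2/2\le Q/s\le Q/d$. A ranking of the first form thus costs at most $2Q/d$. The ratio is at least $(d-1)/2$, which is $\Omega(\log n)$ because $n=s^2(s+1)$.
\end{proof}

We treat MC3 as a member of a larger class. Let $f:[0,1]\to[0,1]$ be nondecreasing with $f(0)=0$ and $\kappa:=f(\frac34)>0$, and let MC$[f]$ be the chain with rates $\rho_{ij}=f(w_{ji})$. MC3 is the case $f(w)=w$, and MCM is the case $f(w)=(2w-1)^+$. In the absence of ties, MC4 is the case $f(w)=\mathbf 1\{w>\frac12\}$.

\begin{theorem}\label{thm:f}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] If $0<\tau\le\frac18$ and $nf(2\tau)\le\kappa$, then the ratio of Seq-MC$[f]$ is at most $5/(\kappa^2\tau)$.
\item[(b)] If $m\ge2$ is an integer with $(n-1)f(1/m)>4$, then the ratio of Seq-MC$[f]$ is at least $(m-1)/2$.
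\end{enumerate}
\end{theorem}
\begin{proof}
(a) The hypothesis is inherited by smaller instances, so it suffices to consider one winner $v$. Let $A=\{j:q_j\ge1-\tau\}$, let $B=\{j:q_j\le\tau\}$, and let $S$ be the rest. Then $v\in B$ and $|S|\le\eta_v/\tau$. By Lemma \ref{lem:tau} we may assume that $A\ne\emptyset$. For $a\in A$ and $b\in B$ we have $w_{ab}\ge1-2\tau\ge\frac34$ by \eqref{eq:basic}. Hence \eqref{eq:flow} gives
\[
\kappa|A|\,x(B)\le x(A)\big(|S|+nf(2\tau)\big)\le|A|(|S|+\kappa),
\]
that is, $x(B)-1\le|S|/\kappa$. Since $f(\tau)\le\kappa/2$, the balance at $v$ gives
\[
\kappa|A|\le\sum_jf(q_j)=\sum_{j\ne v}x_jf(1-q_j)\le x(B)-1+|S|+\frac\kappa2|A|.
\]
Together these imply $|A|\le4|S|/\kappa^2$. Now apply Lemmas \ref{lem:tau} and \ref{lem:local}.

(b) In the outlier instance, suppose that $a$ and $t\ge(n-1)/2$ elements of $B$ remain. The balance at $a$ gives $x_a\,t\,f(1/m)\le x(B)$, so $x(B)>0$ and $x_a<x(B)/2$. The balance at the first remaining element $b$ of $B$ gives $x_bf(1-1/m)\ge f(1)(x(B)-x_b)$, so $x_b\ge x(B)/2$. Thus $a$ is not a winner, and Lemma \ref{lem:outlier} applies.
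\end{proof}

\begin{corollary}\label{cor:mc3}
The ratio of Seq-MC3 is $\Theta(n)$. In general, Seq-MC$[f]$ has a constant ratio if and only if $f(w)=0$ for some $w>0$.
\end{corollary}
\begin{proof}
For MC3 use $\tau=1/(4n)$ in (a) and, for $n\ge10$, $m=\lfloor(n-2)/4\rfloor$ in (b). If $f(w)=0$ with $w>0$, then (a) holds for all $n$ with $\tau=\min\{w/2,1/8\}$. Otherwise, for each $m$, (b) holds once $n$ is large.
\end{proof}

\section{MC4}\label{sec:mc4}

We now prove a constant guarantee for Seq-MC4$_\delta$ that does not depend on $\delta\in[0,1)$. The case $\delta=0$ is MC4 itself. With $X=x(V)$, the balance at an element $j$ is
\begin{equation}\label{eq:mc4}
x_j\big(|D_j|+\gamma n\big)=x(P_j)+\gamma X.
\end{equation}
Call a partition $V=A\cup S\cup B$ a \emph{separation} if $a\succ b$ for all $a\in A$ and $b\in B$. The next lemma says that a winner can lie on the losing side of a separation only if the middle part is large.

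\begin{lemma}\label{lem:sep}
If $(A,S,B)$ is a separation and $B$ contains a winner $v$ of MC4$_\delta$, then $|A|\le2|S|$.
\end{lemma}
\begin{proof}
Assume that $A\ne\emptyset$. The flow into $A$ is at least $|A|x(B)+\gamma|A|(X-x(A))$, and the flow out of $A$ is at most $x(A)|S|+\gamma x(A)(n-|A|)$. Hence
\[
|A|\big(x(B)+\gamma X\big)\le x(A)\big(|S|+\gamma n\big)\le|A|\big(|S|+\gamma n\big),
\]
and so $x(B)+\gamma X-\gamma n\le|S|$. Since $A\subseteq D_v$ and $P_v\subseteq B\cup S$, equation \eqref{eq:mc4} for $v$ gives
\[
|A|\le|D_v|=x(P_v)+\gamma X-\gamma n\le|S|+x(B)+\gamma X-\gamma n\le2|S|.\qedhere
\]
\end{proof}

The triangle inequality supplies a whole family of separations, and we average over it.

\begin{theorem}\label{thm:mc4}
For every $\delta\in[0,1)$, Seq-MC4$_\delta$ is a $5$-approximation algorithm.
\end{theorem}
\begin{proof}
Let $v$ be a winner. For $\theta\in[0,\frac12)$ define
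\[
A_\theta=\{j:q_j>\tfrac12+\theta\},\qquad S_\theta=\{j:\theta<q_j\le\tfrac12+\theta\},\qquad B_\theta=\{j:q_j\le\theta\}.
\]
By \eqref{eq:basic} this is a separation, and $v\in B_\theta$. An element $j$ lies in $A_\theta$ for a set of values $\theta$ of length $(q_j-\frac12)^+$, and in $S_\theta$ for a set of length $\min\{q_j,1-q_j\}$. Lemma \ref{lem:sep} therefore gives
\[
U_v=2\int_0^{1/2}|A_\theta|\,d\theta\le4\int_0^{1/2}|S_\theta|\,d\theta=4\eta_v.
\]
So $L_v=\eta_v+U_v\le5\eta_v$, and Lemma \ref{lem:local} applies.
\end{proof}

\begin{theorem}\label{thm:mc4lower}
The ratio of Seq-MC4 is at least $3$.
\end{theorem}
\begin{proof}
Take the cyclic instance with $s=r+1$, and suppose that $A\cup S$ and $t>rs$ elements of $B$ remain. The chain is irreducible, and between blocks it moves only from $B$ to $A$, from $A$ to $S$, and from $S$ to $B$. By \eqref{eq:flow} these three flows have a common value
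\[
\phi=r\,x(B)=s\,x(A)=t\,x(S)>0.
\]
By symmetry, every $a\in A$ has $x_a=\phi/(rs)$, which exceeds $x(S)$. For the first remaining element $b$ of $B$, \eqref{eq:mc4} gives $(r+1)x_b=x(B)+x(S)>\phi/r$, so $x_b>x_a$. Thus every winner lies in $B$. By Lemma \ref{lem:cyclic} the ratio is at least $1+2r/(r+1)$ for every odd $r$.
\end{proof}

For $r=1$, the majority tournament in this proof becomes acyclic when two arcs are removed, while the output reverses at least $N-2$ arcs. So Seq-MC4 has no constant guarantee for the feedback arc set problem in tournaments. In particular, Theorem \ref{thm:mc4} cannot be obtained by passing through that problem, as is done for Copeland score in \cite{FW}.

\section{MC4 as a weighted Copeland rule}\label{sec:copeland}

The full ordering produced by MC4 can be very far from the ordering by Copeland score \cite{FW}. At the first position, however, there is an exact connection for every $\delta$.

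\begin{lemma}\label{lem:weighted}
The winners of MC4$_\delta$ are exactly the elements $j$ that minimize $\sum_{i\in D_j}(1+x_i)$. In particular, a winner has at most twice as many defeats as a Copeland winner.
\end{lemma}
\begin{proof}
Using $x(D_j)=X-x_j-x(P_j)$ and \eqref{eq:mc4}, we find
\[
\sum_{i\in D_j}(1+x_i)=(1-x_j)\big(|D_j|+\gamma n+1\big)+\big((1+\gamma)X-\gamma n-1\big).
\]
The second term does not depend on $j$. The first is nonnegative and vanishes exactly when $x_j=1$. The last claim holds because all weights $1+x_i$ lie in $[1,2]$.
\end{proof}

When $\delta>0$, adding many irrelevant elements makes the weights that matter almost equal. This lets us show that Theorem \ref{thm:mc4} is tight.

\begin{theorem}\label{thm:five}
The ratio of Seq-Copeland is exactly $5$, and so is the ratio of Seq-MC4$_\delta$ for every fixed $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
In a separation with $A\ne\emptyset$, every element of $B$ has at least $|A|$ defeats, and some element of $A$ has at most $|A|/2+|S|$. So Lemma \ref{lem:sep} holds for Copeland winners too, and the proof of Theorem \ref{thm:mc4} gives the upper bound for Seq-Copeland.

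Next take the cyclic instance with $s\ge2$ and $r=2s-3$, and suppose that $A\cup S$ and $t>r$ elements of $B$ remain. The first remaining element of $B$ has $r$ defeats. Each element of $A$ has $s+(r-1)/2=r+1$, and each element of $S$ has at least $t$. So every Copeland winner lies in $B$. Lemma \ref{lem:cyclic} gives the lower bound $1+2(2s-3)/s$, which tends to $5$.

Now let $\delta>0$ and $c=r+s+N$. Append a fixed list $Z$ of at least $c^2/\gamma$ new elements to the bottom of every input ranking. This does not change $OPT$. Suppose that all of $Z$ and a nonempty set $C$ of original elements remain, so that $\gamma n\ge c^2$. For $j\in C$ and $z\in Z$ we have $D_j\subsetneq C\subseteq D_z$, so by Lemma \ref{lem:weighted} any winner $v$ lies in $C$. For $j\in C$ we have $P_v\subseteq P_j\cup C$. Applying \eqref{eq:mc4} to $j$ and to $v$, we get
\[
x_j\ge\frac{x(P_v)-c+\gamma X}{c+\gamma n}\ge\frac{\gamma n-c}{\gamma n+c}\ge1-\frac2{c+1}.
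\]
Lemma \ref{lem:weighted} now gives $(1-\frac1{c+1})|D_v|\le|D_j|$ for all $j\in C$. As $|D_v|\le c$, this means $|D_v|<|D_j|+1$, so $v$ is a Copeland winner of the instance on $C$. Hence Seq-MC4$_\delta$ orders the original elements as some run of Seq-Copeland does, and the same lower bound follows.
\end{proof}

\section{Weighting MC4 by margins}\label{sec:mcm}

The lower bounds for MC4 exploit that it treats a nearly tied pair like a unanimous one. MC3 does distinguish the two, but by Corollary \ref{cor:mc3} it pays for following small minorities. The margin chain has neither weakness. For it, a single cut gives a better bound than the family of cuts did for MC4.

\begin{lemma}\label{lem:mcm}
Every winner $v$ of MCM satisfies $U_v(U_v+1)\le\eta_v^2$.
\end{lemma}
\begin{proof}
Let $A=\{j:q_j>\frac12\}$ and $B=V\setminus A$, so that $v\in B$. Put $\alpha_a=2(1-q_a)$ for $a\in A$ and $\beta_b=2q_b$ for $b\in B$. These numbers lie in $[0,1]$, and
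\begin{equation}\label{eq:ab}
\sum_{a\in A}(1-\alpha_a)=U_v,\qquad\sum_{a\in A}\alpha_a+\sum_{b\in B}\beta_b=2\eta_v.
\end{equation}
The chain moves from $v$ to $a\in A$ at rate $1-\alpha_a$, and from $b\in B\setminus\{v\}$ to $v$ at rate $1-\beta_b$. There are no other transitions at $v$. As $x_v=1$ and $\beta_v=0$, the balance at $v$ says that
\begin{equation}\label{eq:atv}
\sum_{b\in B}x_b(1-\beta_b)=U_v+1.
\end{equation}

Fix $a\in A$ and $b\in B$, and let $M=w_{ab}-w_{ba}$. By \eqref{eq:basic},
\[
M\ge2(q_a-q_b)-1=1-\alpha_a-\beta_b=(1-\alpha_a)(1-\beta_b)-\alpha_a\beta_b.
\]
The net flow from $b$ to $a$ is $x_bM$ if $M\ge0$, and it is $x_aM\ge M$ if $M<0$. Since $0\le x_b\le1$, in both cases it is at least
\[
x_b(1-\alpha_a)(1-\beta_b)-\alpha_a\beta_b.
\]
By \eqref{eq:flow}, the net flows sum to zero over all such pairs $a,b$. With \eqref{eq:ab} and \eqref{eq:atv} we conclude that
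\[
U_v(U_v+1)\le\Big(\sum_{a\in A}\alpha_a\Big)\Big(\sum_{b\in B}\beta_b\Big)\le\eta_v^2,
\]
where the last step is the inequality of arithmetic and geometric means.
\end{proof}

\begin{theorem}\label{thm:two}
The ratio of Seq-MCM is exactly $2$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:mcm} gives $U_v\le\eta_v$, so $L_v\le2\eta_v$. The upper bound follows from Lemma \ref{lem:local}.

For the lower bound take the cyclic instance with $s\ge2$, $r=2s-3$, $\epsilon=\frac14$ and $p=\frac12-\frac1{16s}$. Suppose that $A\cup S$ and $t>rs(4s-1)$ elements of $B$ remain. Between blocks, the chain moves from $B$ to $A$ at rate $\frac12$ per pair, from $A$ to $S$ at rate $\frac12-\frac1{8s}$, and from $S$ to $B$ at rate $\frac1{8s}$. It is irreducible, and the three flows have a common value
\[
\phi=\frac r2\,x(B)=\frac{4s-1}8\,x(A)=\frac t{8s}\,x(S)>0.
\]
By symmetry every $a\in A$ has $x_a=\frac{8\phi}{r(4s-1)}$, which exceeds $x(S)$. The balance at the first remaining element $b$ of $B$ gives $\frac r2x_b\ge x(B)-x_b$, and therefore
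\[
x_b\ge\frac{4\phi}{r(r+2)}=\frac{8\phi}{r(4s-2)}>x_a.
\]
Thus every winner lies in $B$. By Lemma \ref{lem:cyclic} the ratio is at least $(3r/4+ps)/(r/4+ps)$, which tends to $2$ as $s\to\infty$.
\end{proof}

Except in the case of MC2, our upper bounds use only \eqref{eq:tri}. In particular, Seq-MCM is a $2$-approximation algorithm for the weighted feedback arc set problem with any nonnegative weights that satisfy these constraints.

\section{Conclusion}\label{sec:conc}

The stationary distribution of MC4 is unreliable as a ranking, but its largest coordinate is always a good choice for the first position. Using only that coordinate gives a constant guarantee, and weighting the transitions by margins brings the constant down to $2$. We have not determined the exact ratio of Seq-MC4 without restarts, which lies between $3$ and $5$. We also do not know whether some function $f$ gives Seq-MC$[f]$ a ratio below $2$. Finally, it would be useful to know whether far fewer than $n$ stationary distributions suffice for a constant guarantee, and how the sequential algorithms compare with MC4 on the data of \cite{Dwork,SvZ}.

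\end{document}
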